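\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sn}{\mathbb{S}^{n-1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\vA}{{\boldsymbol A}}
\newcommand{\va}{{\boldsymbol a}}
\newcommand{\vb}{{\boldsymbol b}}
\newcommand{\vu}{{\boldsymbol u}}
\newcommand{\vx}{{\boldsymbol x}}
\newcommand{\vy}{{\boldsymbol y}}
\newcommand{\vz}{{\boldsymbol z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defi}{Definition}[section]
\allowdisplaybreaks

\begin{document}
\title{The Optimal Condition Number for Sparsely Activated Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

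\begin{abstract}
Xia and Zhou proved that a ReLU layer on $\R^n$ has bi-Lipschitz condition number at least $\sqrt2$, and that Gaussian weights approach this value. In their layer, each neuron fires on half of the inputs. We determine the optimal condition number when each output neuron is nonnegative and fires on at most a fraction $p\le1/2$ of the unit sphere. Over all widths, depths and activation functions, and for every $n\ge2$, it equals $\sqrt{2\lambda_n(p)/(n-1)}$, where $\lambda_n(p)$ is the first Dirichlet eigenvalue of a spherical cap of measure $p$. Normalized Gaussian weights with a suitable convex activation come within $\delta$ of this value at width $O_{p,\delta}(n)$. A single ReLU layer with biases can approach it on the sphere only when $p=1/2$. When $n\to\infty$ and then $p\to0$, the optimum is $\sqrt{\log(1/p)}+o(1)$, and the best single ReLU layer is worse by a factor tending to $\sqrt2$. In the same limit, the least width that comes within a fixed $\delta$ of the optimum is
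\[
\frac np\exp\Big(\big(\pi\sqrt{2/\delta}+o(1)\big)\log^{1/4}(1/p)\Big).
\]
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Problem Setup}\label{sec:setup}
One reason for using the activation $\sigma(t):=\max(0,t)$ is that it produces exact zeros \cite{GBB}. In trained networks, often only a small share of the neurons respond to a given input \cite{Lazy}, and sparsity can also be imposed from the start by a negative bias \cite{Price}. A silent neuron, however, does not register small changes of its input. This suggests the following question: \emph{how much metric distortion is forced by sparse activation?}

For a set $X\subseteq\R^n$ and a map $F=(f_1,\dots,f_m):X\to\R^m$, let
\[
\cL_X(F):=\inf_{\vx\ne\vy\in X}\frac{\|F(\vx)-F(\vy)\|_2}{\|\vx-\vy\|_2},\qquad
\cU_X(F):=\sup_{\vx\ne\vy\in X}\frac{\|F(\vx)-F(\vy)\|_2}{\|\vx-\vy\|_2}.
\]
The \emph{condition number} is $\beta_X(F):=\cU_X(F)/\cL_X(F)$, taken to be $\infty$ if $F$ is not bi-Lipschitz. We omit the subscript when $X$ is the unit sphere $\Sn$. Since $\beta(F)\le\beta_{\R^n}(F)$, a lower bound on the sphere applies to both domains, and so does an upper bound on $\R^n$.

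Let $\mu$ be the uniform probability measure on $\Sn$. The \emph{firing rate} of $F$ is
\[
\max_{1\le i\le m}\mu\{\vx\in\Sn:\ f_i(\vx)\ne0\}.
\]
A network that ends in a ReLU takes values in $\R^m_+:=[0,\infty)^m$. A nonzero layer $\vx\mapsto\sigma(\vA\vx)$ has firing rate $1/2$. For $0<p\le1/2$, we study three questions.
\begin{enumerate}[(i)]
\item How small can the condition number of a map into $\R_+^m$ be, if its firing rate is at most $p$?
\item Do random weights reach this value, and is ReLU the right activation for doing so?
\item How many neurons are needed to come within $\delta$ of it?
\end{enumerate}

\subsection{Related Works}
Injectivity and lower Lipschitz bounds for ReLU layers are studied in \cite{BSL,Puthawala,FH}. See \cite{HEB} for biased layers on bounded domains, \cite{Xie} for the injectivity threshold of Gaussian layers, and \cite{GSB} for distance estimates with additive error. The work closest to ours is that of Xia and Zhou \cite{XZ}. They proved that
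\begin{equation}\label{eq:XZ}
\beta_{\R^n}\big(\vx\mapsto\sigma(\vA\vx+\vb)\big)\ge\sqrt2
\end{equation}
for all $\vA$ and $\vb$. They also showed that a Gaussian $\vA$ with $m\ge C_\delta n$ rows and $\vb=\boldsymbol0$ gives at most $\sqrt2+\delta$ with high probability. Their lower bound comes from antipodal inputs, and we use the same pairs.

Sparse random layers have mostly been analyzed one architecture at a time. Babadi and Sompolinsky \cite{BS} showed that random thresholded expansions amplify input noise, Dasgupta and Tosh \cite{DT} studied their approximation power, and Price et al.\ \cite{Price} found an instability of shifted ReLU activations in deep networks. We are not aware of an earlier determination of the optimal condition number at any firing rate below $1/2$.

Several ideas that we use are classical. Bounding distortion from below by a Poincar\'e-type inequality goes back to Enflo \cite{Enflo}. The Faber--Krahn inequality on the sphere is due to Sperner \cite{Sperner}, and the connection between large-dimensional caps and Hermite's equation appears in Friedland and Hayman \cite{FrH}. Translates of a first Dirichlet eigenfunction were used for localization by Lieb \cite{Lieb}, and such eigenfunctions underlie the random construction of Alon and Klartag \cite{AK}.

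\subsection{Our Contributions}
Let $n\ge2$ and $0<p\le1/2$. Write $\lambda_n(p)$ for the first Dirichlet eigenvalue of the Laplacian on a cap of measure $p$ in $\Sn$, and set
\begin{equation}\label{eq:betan}
\beta_n(p):=\sqrt{\frac{2\lambda_n(p)}{n-1}}.
\end{equation}

The answer to Question (i) is exactly $\beta_n(p)$. Theorem \ref{thm:lower} gives the lower bound for arbitrary maps into $\R^m_+$. As $\beta_n(1/2)=\sqrt2$, the constant in \eqref{eq:XZ} is the endpoint of this curve. The theorem also characterizes ReLU: a nonnegative map on the sphere with firing rate at most $1/2$ and condition number $\sqrt2$ must be a ReLU layer without bias.

For Question (ii), Theorem \ref{thm:gauss} shows that normalized Gaussian weights approach $\beta_n(p)$ on all of $\R^n$ at width linear in $n$. The activation is built from a Dirichlet eigenfunction. The key fact is that it is both convex and log-concave, which makes antipodal pairs the most contracted ones in expectation. Theorem \ref{thm:relu} computes the exact optimum on the sphere for a single ReLU layer with arbitrary weights and biases. It exceeds $\beta_n(p)$ for every $p<1/2$, whereas two ReLU layers approach $\beta_n(p)$.

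Theorem \ref{thm:width} answers Question (iii) when $n\to\infty$ and then $p\to0$. Counting dimensions only shows that about $n/p$ neurons are needed. We prove that coming within $\delta$ of the optimum costs a further factor
\[
\exp\Big(\big(\pi\sqrt{2/\delta}+o(1)\big)\log^{1/4}(1/p)\Big).
\]
The lower bound holds for all maps, including those with outputs of both signs, and normalized Gaussian weights match it.

All firing rates refer to uniformly distributed inputs. We do not treat other input distributions or the range $p>1/2$.

\subsection{Notations and Definitions}
Throughout, $n\ge2$, $0<p\le1/2$ and $\ell:=\log(1/p)$. The letter $C$ denotes an absolute constant that may change between occurrences. For functions on $\Sn$, integrals are taken with respect to $\mu$, and $\nabla$ is the spherical gradient.

A \emph{normalized Gaussian matrix} $\vA\in\R^{m\times n}$ is a standard Gaussian matrix whose rows $\va_1,\dots,\va_m$ have been rescaled to length $\sqrt n$. We write $\va$ for a generic row, $\xi$ for one of its coordinates, and $g$ for a standard normal variable. The thresholds $b_n=b_n(p)\in[0,\sqrt n)$ and $\tau=\tau(p)\ge0$ are defined by
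\[
\PP(\xi>b_n)=p=\PP(g>\tau).
\]
Recall that $\PP(\xi>u)\le e^{-u^2/2}$ for $u\ge0$, and that $\xi\to g$ in distribution as $n\to\infty$. In particular $b_n\to\tau$. Also $\tau^2/2=\ell-O(\log\ell)$ as $p\to0$.

\begin{defi}[Admissible activation]
A function $\psi:\R\to[0,\infty)$ is admissible with parameters $0\le b\le B$ if it is convex, vanishes on $(-\infty,b]$, is positive and log-concave on $(b,\infty)$, and has slope $1$ on $(B,\infty)$. We call $b$ its threshold. The associated layer is
\[
F_{\vA,\psi}(\vx):=\|\vx\|_2\,\psi\big(\vA\vx/\|\vx\|_2\big),\qquad F_{\vA,\psi}(\boldsymbol0):=\boldsymbol0,
\]
where $\psi$ acts on each coordinate.
\end{defi}

On the sphere this is the ordinary layer $\psi(\vA\vx)$. If $\vA$ is a normalized Gaussian matrix and the threshold is $b_n(p)$, its firing rate is exactly $p$. The shifted ReLU $\sigma(\cdot-b)$ is admissible with $B=b$.

We use two classical facts about Lipschitz functions $f$ on $\Sn$.

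\smallskip\noindent\emph{Symmetrization} (\cite{Sperner}, \cite[Chapter 7]{Baernstein}). Let $f\ge0$, and let $f^*$ be the nonincreasing function of the distance to a pole that has the same distribution as $f$. Then $f^*$ is Lipschitz, $\|\nabla f^*\|_{L^\infty}\le\|\nabla f\|_{L^\infty}$ and $\|\nabla f^*\|_{L^2}\le\|\nabla f\|_{L^2}$. This yields the Faber--Krahn inequality
\begin{equation}\label{eq:FK}
\int|\nabla f|^2\ge\lambda_n(p)\int f^2\qquad\text{whenever }\mu\{f\neq0\}\le p.
\end{equation}

\noindent\emph{The logarithmic Sobolev inequality} (\cite{MW}, \cite[Chapter 5]{BGL}). If $\int f^2=1$, then
\begin{equation}\label{eq:LSI}
\int f^2\log f^2\le\frac2{n-1}\int|\nabla f|^2.
\end{equation}
Consequently the heat semigroup $(P_t)$ of the sphere satisfies
\begin{equation}\label{eq:hyper}
\|P_{t/2}f\|_{L^2}\le\|f\|_{L^{1+\rho}},\qquad\rho:=e^{-(n-1)t}.
\end{equation}

\subsection{Organization}
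Section \ref{sec:main} states the four main theorems and proves Theorem \ref{thm:lower}. Section \ref{sec:gauss} states a bi-Lipschitz estimate for every admissible activation, constructs the activations that we need, and deduces Theorem \ref{thm:gauss}. That estimate is proved in Section \ref{sec:bilip}. Sections \ref{sec:relu} and \ref{sec:width} contain the proofs of Theorems \ref{thm:relu} and \ref{thm:width}.

\section{Main Results}\label{sec:main}
The first theorem makes no assumption on how the map is computed.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $0<p\le1/2$. Every $F:\Sn\to\R^m_+$ with firing rate at most $p$ satisfies
\[
\beta(F)\ge\beta_n(p)\ge\max\big\{\sqrt2,\sqrt{\log(1/p)}\big\}.
\]
If moreover $\beta(F)=\sqrt2$, then $F(\vx)=\sigma(\vA\vx)$ for some $\vA\in\R^{m\times n}$.
\end{theorem}

\begin{proof}
We may assume that $F$ is bi-Lipschitz, with constants $\cL$ and $\cU$. At almost every point, its differential is a linear map of norm at most $\cU$ on a space of dimension $n-1$. Hence
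\begin{equation}\label{eq:energy}
\sum_i\int|\nabla f_i|^2\le(n-1)\,\cU^2.
\end{equation}
Averaging over antipodal pairs gives
\begin{equation}\label{eq:antipodal}
4\cL^2\le\int\|F(\vx)-F(-\vx)\|_2^2=2\sum_i\int f_i^2-2\sum_i\int f_i(\vx)f_i(-\vx)\le2\sum_i\int f_i^2.
\end{equation}
Applying \eqref{eq:FK} to each $f_i$, we obtain $(n-1)\,\cU^2\ge2\lambda_n(p)\cL^2$. This is the first inequality.

By domain monotonicity, $\lambda_n(p)\ge\lambda_n(1/2)=n-1$. If $\int f^2=1$ and $\mu\{f\ne0\}\le p$, then Jensen's inequality gives $\int f^2\log f^2\ge\ell$. So \eqref{eq:LSI} shows that $\lambda_n(p)\ge(n-1)\ell/2$. This proves the second inequality.

Finally, let $\beta(F)=\sqrt2$ and run the argument with $p=1/2$. Every step is then an equality, so $f_i(\vx)f_i(-\vx)\equiv0$ and $\int|\nabla f_i|^2=(n-1)\int f_i^2$ for each $i$. The function $v_i(\vx):=f_i(\vx)-f_i(-\vx)$ has mean zero, and its positive and negative parts are $f_i(\vx)$ and $f_i(-\vx)$. Thus $\int|\nabla v_i|^2=(n-1)\int v_i^2$. Only linear functions give equality in the Poincar\'e inequality on the sphere, so $v_i$ is linear and $f_i=\sigma(v_i)$.
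\end{proof}

The bound is sharp for every $n$ and $p$.

\begin{theorem}\label{thm:gauss}
Let $0<p\le1/2$ and $\delta>0$. There are constants $C_{p,\delta},c_{p,\delta}>0$ such that, for every $n\ge2$, some admissible $\psi$ with threshold $b_n(p)$ has the following property. If $\vA\in\R^{m\times n}$ is a normalized Gaussian matrix and $m\ge C_{p,\delta}\,n$, then with probability at least $1-2\exp(-c_{p,\delta}\,m)$,
\[
\beta_{\R^n}(F_{\vA,\psi})\le\beta_n(p)+\delta.
\]
On the sphere, $\beta_n(p)$ is also the infimum of the condition number over compositions of two ReLU layers with biases in which every neuron of both layers fires on a set of measure at most $p$.
\end{theorem}
\begin{proof}
See Section \ref{sec:gauss}.
\end{proof}

One ReLU layer is not enough. For $p<1/2$, a layer $\sigma(\vA\vx+\vb)$ with firing rate at most $p$ vanishes near the origin, so we make the comparison on the sphere.

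\begin{theorem}\label{thm:relu}
Let $n\ge2$ and $0<p\le1/2$. The infimum of $\beta(F)$ over all layers $F(\vx)=\sigma(\vA\vx+\vb)$ of any width with firing rate at most $p$ is
\[
\beta_n^{\rm ReLU}(p):=\Big(2+2b_n\,\frac{\E\,\sigma(\xi-b_n)}{\E\,\sigma(\xi-b_n)^2}\Big)^{1/2}.
\]
It is strictly larger than $\beta_n(p)$ when $p<1/2$. As $n\to\infty$, the two quantities have limits $\beta_\infty(p)$ and $\beta^{\rm ReLU}_\infty(p)$. As $p\to0$,
\[
\beta_\infty(p)=\sqrt{\log(1/p)}+o(1),\qquad
\beta_\infty^{\rm ReLU}(p)=(\sqrt2+o(1))\sqrt{\log(1/p)}.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:relu}.
\end{proof}

Our last theorem determines, to leading order in the exponent, the width needed at small firing rates.

\begin{theorem}\label{thm:width}
Fix $\delta>0$ and $\eta\in(0,1)$, and put
\[
S:=\pi\sqrt{2/\delta}\;\log^{1/4}(1/p).
\]
For all $p\le p_0(\delta,\eta)$ and $n\ge n_0(p,\delta,\eta)$, the following hold.
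\begin{enumerate}[(a)]
\item If $F:\Sn\to\R^m$ has firing rate at most $p$ and $\beta(F)\le\beta_n(p)+\delta$, then
\[
m\ge\frac np\,e^{(1-\eta)S}.
\]
The coordinates of $F$ may take both signs.
\item There is an admissible $\psi$ with threshold $b_n(p)$ such that a normalized Gaussian matrix $\vA$ satisfies $\beta_{\R^n}(F_{\vA,\psi})\le\beta_n(p)+\delta$ with probability at least $1-2e^{-n}$, provided that
\[
m\ge\frac np\,e^{(1+\eta)S}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:width}.
\end{proof}

\section{Bi-Lipschitz Constants for Normalized Gaussian Matrices and Proof of Theorem \ref{thm:gauss}}\label{sec:gauss}
For a Lipschitz function $\psi$ on $\R$, define
\[
M_n(\psi):=\E\,\psi(\xi)^2,\qquad
D_n(\psi):=\E\Big[\frac{n-\xi^2}{n-1}\,\psi'(\xi)^2\Big],\qquad
q_n(\psi):=\E\,\psi'(\xi)^2.
\]
If $f(\vx)=\psi(\sqrt n\,x_1)$ on $\Sn$, then
\begin{equation}\label{eq:MD}
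\int f^2=M_n(\psi),\qquad\int|\nabla f|^2=(n-1)D_n(\psi).
\end{equation}

\begin{theorem}\label{thm:bilip}
Let $\psi$ be admissible with parameters $b<\sqrt n$ and $B$, and let $0<\epsilon<1/10$. Let $\vA$ be a normalized Gaussian matrix with $m\ge Cn\epsilon^{-1}\log(1/\epsilon)$ rows. With probability at least $1-2\exp(-\epsilon m/8)$, all $\vx\ne\vy$ in $\R^n$ satisfy
\[
\frac{M_n(\psi)}2-\Delta\le\frac{\|F_{\vA,\psi}(\vx)-F_{\vA,\psi}(\vy)\|_2^2}{m\,\|\vx-\vy\|_2^2}\le D_n(\psi)+\Delta,
\]
where
\[
\Delta:=C\big(B^2+\log(1/\epsilon)\big)\Big(\sqrt{\epsilon\,q_n(\psi)}+\epsilon\Big).
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:bilip}.
\end{proof}

For wide layers, this bounds the condition number by about $\sqrt{2D_n(\psi)/M_n(\psi)}$. We next show that the minimizer of this ratio is admissible.

\begin{lemma}\label{lem:cap}
For every $n\ge2$ there is an admissible $\psi$ with parameters $b_n(p)$ and $\sqrt n$ such that $2D_n(\psi)/M_n(\psi)=\beta_n(p)^2$.
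\end{lemma}

\begin{proof}
Put $\lambda:=\lambda_n(p)\ge n-1$ and $k(u):=n-u^2$. The first Dirichlet eigenfunction of the cap $\{\sqrt n\,x_1>b_n\}$ has the form $y_n(\sqrt n\,x_1)$. Here $y=y_n$ is positive on $(b_n,\sqrt n]$ and solves
\begin{equation}\label{eq:ode}
k\,y''-(n-1)u\,y'+\lambda y=0,\qquad y(b_n)=0,\quad y'(b_n)=1.
\end{equation}
It is the hypergeometric solution that is smooth at $u=\sqrt n$. Differentiating \eqref{eq:ode} gives
\[
k\,y'''-(n+1)u\,y''+(\lambda-n+1)y'=0.
\]
With $W:=(y')^2-yy''$, these two equations imply
\begin{align*}
\big(k^{(n-1)/2}y'\big)'&=-\lambda\,k^{(n-3)/2}\,y,\\
\big(k^{(n+1)/2}y''\big)'&=-(\lambda-n+1)\,k^{(n-1)/2}\,y',\\
\big(k^{(n-1)/2}W\big)'&=-k^{(n-3)/2}\big(2u\,yy''+(n-1)\,yy'\big).
\end{align*}
Each function differentiated on the left vanishes at $u=\sqrt n$. Integrating backwards from that point and using $u\ge b_n\ge0$, we obtain in turn $y'\ge0$, $y''\ge0$ and $W\ge0$. So $y$ is increasing, convex and log-concave on $(b_n,\sqrt n]$.

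Extend $y$ by zero to the left and by its tangent line to the right, and divide by $y'(\sqrt n)\ge1$. The result is admissible, and \eqref{eq:MD} gives the stated ratio.
\end{proof}

To obtain constants independent of $n$, we pass to the Gaussian limit. Set
\[
M_\infty(\psi):=\E\,\psi(g)^2,\qquad D_\infty(\psi):=\E\,\psi'(g)^2,\qquad
\lambda_\infty(p):=\inf_{0\ne v\in C_c^\infty(\tau,\infty)}\frac{D_\infty(v)}{M_\infty(v)}.
\]

\begin{lemma}\label{lem:limit}
\begin{enumerate}[(a)]
\item As $n\to\infty$, $\beta_n(p)\to\beta_\infty(p):=\sqrt{2\lambda_\infty(p)}$.
\item For each $\Lambda>\lambda_\infty(p)$, some admissible $\psi$ with threshold $\tau$ satisfies $D_\infty(\psi)\le\Lambda M_\infty(\psi)$.
\item For $h>0$, the number $\Lambda_h:=\pi^2/h^2+(\tau+h)^2/4$ exceeds $\lambda_\infty(p)$. For $\Lambda=\Lambda_h$, one can take $B\le\tau+h$ in (b).
\item As $p\to0$, $\beta_\infty(p)=\sqrt\ell+o(1)$.
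\end{enumerate}
\end{lemma}

\begin{proof}
For a real $\Lambda$, let $y_\Lambda$ solve
\begin{equation}\label{eq:hermite}
y''-uy'+\Lambda y=0,\qquad y(\tau)=0,\quad y'(\tau)=1.
\end{equation}

(a) Using a fixed $v\in C_c^\infty(\tau,\infty)$ as a test function in \eqref{eq:MD} shows that $\limsup_n\lambda_n(p)/(n-1)\le\lambda_\infty(p)$. Let $\Lambda$ be a limit point of $\lambda_n(p)/(n-1)$. Along the corresponding subsequence, the solutions $y_n$ of \eqref{eq:ode} converge to $y_\Lambda$ locally uniformly on $(\tau,\infty)$, by continuous dependence on the coefficients and initial data. So $y_\Lambda$ is increasing and log-concave there, and hence $y_\Lambda$ and $y_\Lambda'$ grow at most exponentially.

Extend $y_\Lambda$ by zero to the left of $\tau$. It then lies in the closure of $C_c^\infty(\tau,\infty)$ for the norm $(M_\infty+D_\infty)^{1/2}$, and integration by parts gives $D_\infty(y_\Lambda)=\Lambda M_\infty(y_\Lambda)$. Therefore $\Lambda\ge\lambda_\infty(p)$. This proves (a), and shows that $\lambda_\infty(p)\ge1$.

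(b) Write $y=y_\Lambda$. If $y>0$ on an open interval $I$, integration by parts gives
\begin{equation}\label{eq:jacobi}
D_\infty(v)-\Lambda M_\infty(v)=\E\big[y(g)^2\,\big((v/y)'(g)\big)^2\big]\ge0\qquad\text{for all }v\in C_c^\infty(I).
\end{equation}
Since $\Lambda>\lambda_\infty(p)$, it follows that $y$ has a zero in $(\tau,\infty)$. Now $y''(\tau)=\tau\ge0$, and $y''$ cannot stay positive up to that zero. Let $B\ge\tau$ be the first zero of $y''$. It precedes every zero of $y$ in $(\tau,\infty)$, and $y$ is convex and increasing on $[\tau,B]$. On this interval $W:=(y')^2-yy''$ satisfies
\[
\big(e^{-u^2/2}W\big)'=-e^{-u^2/2}yy'\le0,\qquad W(B)=y'(B)^2>0.
\]
So $y$ is also log-concave there.

Let $\psi$ equal $y/y'(B)$ on $[\tau,B]$, vanish to the left of $\tau$, and continue with slope $1$ to the right of $B$. Then $\psi$ is admissible. Since $y''(B)=0$, we have $\Lambda\psi(B)=B$. Thus, for $u>B$,
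\[
u\psi'(u)-\psi''(u)=u\le B+\Lambda(u-B)=\Lambda\psi(u).
\]
On $(\tau,B)$, the two outer expressions are equal by \eqref{eq:hermite}. Multiplying by $\psi$ and integrating by parts against the Gaussian density on $(\tau,\infty)$ gives $D_\infty(\psi)\le\Lambda M_\infty(\psi)$.

(c) Let $w(u):=\sin(\pi(u-\tau)/h)$ on $I:=(\tau,\tau+h)$ and $w:=0$ elsewhere. For $v:=e^{u^2/4}w$,
\[
\frac{D_\infty(v)}{M_\infty(v)}=\frac{\int_I\big((w')^2+(u^2/4-1/2)w^2\big)\,du}{\int_Iw^2\,du}<\Lambda_h.
\]
The function $v$ is in the closure of $C_c^\infty(I)$. Hence $\lambda_\infty(p)<\Lambda_h$, and \eqref{eq:jacobi} forces $y_{\Lambda_h}$ to vanish somewhere in $I$. Thus $B\le\tau+h$.

(d) By Theorem \ref{thm:lower} and part (c) with $h=\tau^{-1/3}$,
\[
\ell\le\beta_\infty(p)^2\le\tau^2/2+O(\tau^{2/3})\le\ell+O(\ell^{1/3}).\qedhere
\]
\end{proof}

\begin{remark}
Suppose that $\tau$ is the largest zero of the probabilists' Hermite polynomial of degree $d$. This polynomial is a multiple of $y_d$ and is positive on $(\tau,\infty)$. Using it as a test function, and in \eqref{eq:jacobi}, gives $\beta_\infty(p)=\sqrt{2d}$. The optimal condition numbers $\sqrt2$, $2$, $\sqrt6$, $\sqrt8$ thus correspond to firing rates of $50\%$ and about $15.9\%$, $4.2\%$, $0.98\%$.
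\end{remark}

If $\psi$ is admissible with threshold $\tau$, its translate $\psi_n:=\psi(\cdot+\tau-b_n)$ is admissible with threshold $b_n$. The derivative $\psi'$ is bounded and monotone, and $\xi\to g$ with uniformly subgaussian tails. Therefore
\begin{equation}\label{eq:conv}
M_n(\psi_n)\to M_\infty(\psi),\qquad D_n(\psi_n)\to D_\infty(\psi),\qquad q_n(\psi_n)\to D_\infty(\psi).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Choose $\Lambda>\lambda_\infty(p)$ with $\sqrt{2\Lambda}\le\beta_\infty(p)+\delta/4$, and take $\psi$ from Lemma \ref{lem:limit}(b). By \eqref{eq:conv} and Lemma \ref{lem:limit}(a), there is $n_1=n_1(p,\delta)$ such that
\[
\sqrt{2D_n(\psi_n)/M_n(\psi_n)}\le\beta_n(p)+\delta/2\qquad\text{for }n\ge n_1.
\]
For the finitely many $n<n_1$, take $\psi_n$ from Lemma \ref{lem:cap} instead. Then this inequality holds for all $n$. Uniformly in $n$, the quantities $B$, $D_n(\psi_n)$ and $q_n(\psi_n)$ are bounded above, and $M_n(\psi_n)$ is bounded away from zero. Theorem \ref{thm:bilip}, with $\epsilon$ small in terms of $p$ and $\delta$ only, gives the first assertion.

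For the second assertion, fix $n$ and a matrix $\vA$ for which the first one holds. A function that is positive, convex and log-concave on an open interval is $C^1$ there. So $\psi_n'$ is continuous, bounded and nondecreasing on $(b_n,\infty)$. For each $\gamma>0$, we can therefore find a finite sum
\[
\widetilde\psi=\sum_j\nu_j\,\sigma(\cdot-c_j),\qquad\nu_j\ge0,\quad c_j\ge b_n,\qquad\|\widetilde\psi'-\psi_n'\|_{L^\infty}\le\gamma.
\]
The map $\widetilde\psi(\vA\vx)-\psi_n(\vA\vx)$ has Lipschitz constant at most $\gamma\|\vA\|$. Hence the condition number of $\widetilde\psi(\vA\vx)$ on the sphere is at most $\beta_n(p)+2\delta$ for small $\gamma$.

This map is computed by a first layer with neurons $\sigma(\langle\va_i,\vx\rangle-c_j)$, followed by a ReLU layer with weights $\nu_j$. Each neuron of either layer vanishes outside a cap $\{\langle\va_i,\vx\rangle>b_n\}$ of measure $p$. Since $\delta$ is arbitrary, Theorem \ref{thm:lower} completes the proof.
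\end{proof}

\section{Proof of Theorem \ref{thm:bilip}}\label{sec:bilip}
Write $\varphi_\va(\vx):=\|\vx\|_2\,\psi(\langle\va,\vx\rangle/\|\vx\|_2)$ for one neuron, and abbreviate $M_n(\psi)$, $D_n(\psi)$, $q_n(\psi)$ to $M$, $D$, $q$. By continuity, it suffices to consider pairs for which the segment $[\vx,\vy]$ avoids the origin.

\subsection{An Auxiliary Expectation Lemma}
\begin{lemma}\label{lem:expect}
For all $\vx,\vy\in\R^n$,
\[
\frac M2\,\|\vx-\vy\|_2^2\le\E\big(\varphi_\va(\vx)-\varphi_\va(\vy)\big)^2\le D\,\|\vx-\vy\|_2^2.
\]
\end{lemma}

\begin{proof}
Let $\vu$ be a unit vector and $\xi=\langle\va,\vu\rangle$. At any positive multiple of $\vu$, the Euclidean gradient of $\varphi_\va$ is almost surely
\[
\psi(\xi)\vu+\psi'(\xi)(\va-\xi\vu).
\]
Given $\xi$, the vector $\va-\xi\vu$ is uniform on the sphere of radius $\sqrt{n-\xi^2}$ in $\vu^\perp$. So the gradient has second moment matrix $M\vu\vu^T+D(\boldsymbol I-\vu\vu^T)$. Since $b\ge0$, \eqref{eq:FK} with $p=1/2$ and \eqref{eq:MD} give $M\le D$. Integrating along $[\vx,\vy]$ and applying the Cauchy--Schwarz inequality proves the upper bound.

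For the lower bound, let $\vx,\vy$ be unit vectors with $t:=\langle\vx,\vy\rangle>-1$. Then $(\vx+\vy)/2=c\,\vu$, where $\vu$ is a unit vector and $c^2=(1+t)/2$. Using first log-concavity, and then convexity together with $\psi(0)=0$, we get
\[
\psi(\langle\va,\vx\rangle)\,\psi(\langle\va,\vy\rangle)\le\psi\big(c\langle\va,\vu\rangle\big)^2\le c^2\,\psi(\langle\va,\vu\rangle)^2.
\]
The right-hand side has mean $(1+t)M/2$. Consequently, for all $r,s>0$,
\[
\E\big(\varphi_\va(r\vx)-\varphi_\va(s\vy)\big)^2\ge M\big(r^2+s^2-rs(1+t)\big)=\frac M2\Big(\|r\vx-s\vy\|_2^2+(r-s)^2\Big).\qedhere
\]
\end{proof}

\subsection{A Concentration Inequality}
Let $\mathsf P$ be the law of $\va$, and let $\mathsf P_m$ be the empirical measure of the rows of $\vA$. For Theorem \ref{thm:width}, we need an error that shrinks with the measure of the active set.

\begin{lemma}\label{lem:vc}
Let $0<\epsilon<1/10$ and $m\ge Cn\epsilon^{-1}\log(1/\epsilon)$. With probability at least $1-2\exp(-\epsilon m/8)$,
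\[
\Big|(\mathsf P_m-\mathsf P)\big[(\langle\cdot,\vz\rangle-\gamma)(\langle\cdot,\vz\rangle-\gamma')\mathbf 1_H\big]\Big|
\le C\big(B^2+\log(1/\epsilon)\big)\Big(\sqrt{\epsilon\,\mathsf P(H)}+\epsilon\Big)
\]
for all $\vz\in\Sn$, all $\gamma,\gamma'\in[-B,B]$, and all intersections $H$ of two open affine half-spaces.
\end{lemma}

\begin{proof}
We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. If a class of sets has at most $N$ traces on any $2m$ points, then with probability at least $1-8Ne^{-\epsilon m/4}$, every set $G$ in the class satisfies
\[
|\mathsf P_m(G)-\mathsf P(G)|^2\le\epsilon\max\{\mathsf P(G),\mathsf P_m(G)\}.
\]
For intersections of at most three open half-spaces, Sauer's lemma gives $N\le(2em/(n+1))^{3(n+1)}$. So with probability at least $1-e^{-\epsilon m/8}$, all such sets satisfy
\begin{equation}\label{eq:relative}
|\mathsf P_m(G)-\mathsf P(G)|\le\sqrt{\epsilon\,\mathsf P(G)}+\epsilon.
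\end{equation}

The rows of $\vA$ are independent, isotropic and subgaussian with an absolute constant. Thus a fixed submatrix $\vA_J$ of rows satisfies $\|\vA_J\|\le\sqrt{|J|}+C(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.6.1]{Vershynin}. As $n\le\epsilon m$, a union bound shows that, with probability at least $1-e^{-\epsilon m}$,
\begin{equation}\label{eq:submatrix}
\|\vA_J\|^2\le C\epsilon m\log(1/\epsilon)\qquad\text{whenever }|J|\le5\epsilon m.
\end{equation}

Assume \eqref{eq:relative} and \eqref{eq:submatrix}. Put $T:=\sqrt{2\log(2/\epsilon)}$ and $Z:=\langle\cdot,\vz\rangle$, and let $\bar Z$ be $Z$ clipped to $[-T,T]$. Each half-space $\{\pm Z>T\}$ has $\mathsf P$-measure at most $\epsilon/2$. By \eqref{eq:relative}, at most $5\epsilon m$ rows satisfy $|Z|>T$. Hence \eqref{eq:submatrix} and the tail bound for $\xi$ give
\[
(\mathsf P_m+\mathsf P)\big[Z^2\mathbf 1_{\{|Z|>T\}}\big]\le C\epsilon T^2.
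\]
For $j=1,2$ we have $|Z^j-\bar Z^j|\le T^{j-2}Z^2\mathbf 1_{\{|Z|>T\}}$. Moreover,
\[
\bar Z^j\mathbf 1_H=\int_0^Tj\,u^{j-1}\big(\mathbf 1_{H\cap\{Z>u\}}+(-1)^j\mathbf 1_{H\cap\{Z<-u\}}\big)\,du,
\]
and \eqref{eq:relative} applies to the sets in the integrand. It follows that
\[
\big|(\mathsf P_m-\mathsf P)[Z^j\mathbf 1_H]\big|\le CT^j\Big(\sqrt{\epsilon\,\mathsf P(H)}+\epsilon\Big),\qquad j=0,1,2,
\]
where the case $j=0$ is \eqref{eq:relative}. Expanding $(Z-\gamma)(Z-\gamma')$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bilip}}
By admissibility, $\psi(u)=\int\sigma(u-c)\,d\nu(c)$ for a probability measure $\nu$ on $[b,B]$. Thus
\[
\varphi_\va(\vx)=\int\sigma\big(\langle\va,\vx\rangle-c\|\vx\|_2\big)\,d\nu(c).
\]
Let $\vz:=(\vx-\vy)/\|\vx-\vy\|_2$, and let $\vu_s$ be the unit vector in the direction of $\vy+s(\vx-\vy)$. Differentiating along the segment gives, for every $\va$,
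\[
\frac{\varphi_\va(\vx)-\varphi_\va(\vy)}{\|\vx-\vy\|_2}
=\int\!\!\int_0^1\big(\langle\va,\vz\rangle-c\langle\vu_s,\vz\rangle\big)\mathbf 1_{\{\langle\va,\vu_s\rangle>c\}}\,ds\,d\nu(c).
\]
The square of this quotient is an average, over $(s,c,s',c')$, of functions covered by Lemma \ref{lem:vc}, with
\[
H=\{\va:\ \langle\va,\vu_s\rangle>c,\ \langle\va,\vu_{s'}\rangle>c'\}.
\]
The corresponding average of $\mathsf P(H)$ is
\[
\E\Big(\int_0^1\psi'(\langle\va,\vu_s\rangle)\,ds\Big)^2\le q.
\]
By Lemma \ref{lem:vc} and the concavity of the square root, the empirical mean of the squared quotient differs from its expectation by at most $\Delta$, simultaneously for all pairs. Lemma \ref{lem:expect} bounds that expectation. \qed

\section{Proof of Theorem \ref{thm:relu}}\label{sec:relu}
For $0\le c<\sqrt n$, put $\sigma_c:=\sigma(\cdot-c)$ and $R(c):=D_n(\sigma_c)/M_n(\sigma_c)$.

\smallskip
\textbf{Step 1: $R$ is nondecreasing.} Let $v(\vx):=\sqrt n\,x_1$ and $f:=\sigma_c(v)$. The function $v$ is an eigenfunction of the sphere with eigenvalue $n-1$, so
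\[
\int|\nabla f|^2=\int\langle\nabla f,\nabla v\rangle=(n-1)\int fv=(n-1)\int(f^2+cf).
\]
Writing $M(c):=\E\,\sigma(\xi-c)^2$, we obtain
\begin{equation}\label{eq:R}
R(c)=1+c\,\frac{\E\,\sigma(\xi-c)}{\E\,\sigma(\xi-c)^2}=1-\frac c2\,(\log M)'(c).
\end{equation}
The function $G(u):=\PP(\xi>u)$ is log-concave on $[0,\sqrt n)$. For $n\ge3$ this follows from Pr\'ekopa's theorem, since the density of $\xi$ is proportional to $(n-u^2)^{(n-3)/2}$. For $n=2$, the function $G(u)=\pi^{-1}\arccos(u/\sqrt2)$ is concave there. By Pr\'ekopa's theorem again, $M(c)=2\int_c^\infty(u-c)G(u)\,du$ is log-concave on $[0,\sqrt n)$. So $-(\log M)'$ is positive and nondecreasing, and the claim follows from \eqref{eq:R}.

\smallskip
\textbf{Step 2: the value of the infimum.} Suppose that $\sigma(\vA\vx+\vb)$ has firing rate at most $p$. Each coordinate $f_i$ that does not vanish identically on the sphere is a positive multiple of a rotation of $\sigma_c(v)$, for some $c\in[b_n,\sqrt n)$. By Step 1,
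\[
\int|\nabla f_i|^2\ge(n-1)R(b_n)\int f_i^2.
\]
Together with \eqref{eq:energy} and \eqref{eq:antipodal}, this gives $\beta(F)\ge\sqrt{2R(b_n)}=\beta_n^{\rm ReLU}(p)$.

Conversely, apply Theorem \ref{thm:bilip} to $\psi=\sigma_{b_n}$ and let $\epsilon\to0$. On the sphere, $F_{\vA,\psi}$ is a ReLU layer whose biases all equal $-b_n$. So the bound is approached.

\smallskip
\textbf{Step 3: comparison with $\beta_n(p)$.} If $\beta_n^{\rm ReLU}(p)=\beta_n(p)$, then $\sigma_{b_n}(v)$ minimizes the Rayleigh quotient on the cap. Hence $y(u)=u-b_n$ solves \eqref{eq:ode}, which forces $b_n=0$, that is, $p=1/2$.

The statements about $\beta_\infty(p)$ are parts (a) and (d) of Lemma \ref{lem:limit}. As $n\to\infty$, the formula for $\beta_n^{\rm ReLU}(p)$ converges to the same expression with $(g,\tau)$ in place of $(\xi,b_n)$. As $p\to0$, the Gaussian tail estimates give $\E\,\sigma(g-\tau)\sim p/\tau$ and $\E\,\sigma(g-\tau)^2\sim2p/\tau^2$. Therefore $\beta_\infty^{\rm ReLU}(p)^2\sim\tau^2\sim2\ell$. \qed

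\section{Proof of Theorem \ref{thm:width}}\label{sec:width}
The lower bound rests on the following observation. To be nearly extremal in \eqref{eq:FK}, a neuron must place part of its gradient energy on a set of measure much smaller than $p$. Its gradient is bounded by $\cU$, so it then contributes very little to the sum in \eqref{eq:energy}, and many neurons are needed.

\subsection{Auxiliary Lemmas}
We first extend \eqref{eq:antipodal} to outputs of both signs.

\begin{lemma}\label{lem:signed}
Let $F:\Sn\to\R^m$ be Lipschitz with firing rate at most $p$. For every $r\in(0,1)$,
\[
2\cL(F)^2\le(1+r)(1+p^r)\sum_i\int f_i^2.
\]
\end{lemma}

\begin{proof}
Put $\rho:=(1-r)/(1+r)=e^{-(n-1)t}$. Draw $\vx$ from $\mu$, and draw $\vy$ from the heat kernel at time $t$ started at $\vx$. Then $\E\langle\vx,\vy\rangle=\rho$. Write $\check f_i(\vx):=f_i(-\vx)$. By \eqref{eq:hyper} and H\"older's inequality,
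\[
|\E f_i(\vx)f_i(-\vy)|=\Big|\int P_{t/2}f_i\cdot P_{t/2}\check f_i\Big|\le\|f_i\|_{L^{1+\rho}}^2\le p^r\int f_i^2.
\]
Hence
\[
2(1+\rho)\cL(F)^2\le\E\|F(\vx)-F(-\vy)\|_2^2\le2(1+p^r)\sum_i\int f_i^2.
\]
It remains to note that $1+\rho=2/(1+r)$.
\end{proof}

The next lemma is a form of Hardy's inequality for functions of bounded slope. It uses the standard substitution $w=e^{t/2}y$. Write $\|w\|_*^2:=\int_0^\infty w(t)^2e^{-t}\,dt$.

\begin{lemma}\label{lem:hardy}
Let $w:[0,\infty)\to\R$ be $K$-Lipschitz with $w(0)=0$. For $s>0$ and $\omega:=\pi/(s+10)$,
\[
\|w\|_*\le\frac{\|w'\|_*}{\sqrt{1/4+\omega^2}}+K\sqrt{2e^{-s}}.
\]
\end{lemma}

\begin{proof}
Let $w_1(t):=w(\min\{t,s\})$. Since $|w(t)-w_1(t)|\le K\sigma(t-s)$, we have $\|w-w_1\|_*^2\le2K^2e^{-s}$. With $y:=e^{-t/2}w$,
\[
\|w_1\|_*^2=\int_0^sy^2\,dt+y(s)^2,\qquad
\int_0^s(w')^2e^{-t}\,dt=\int_0^s\Big((y')^2+\frac{y^2}4\Big)dt+\frac{y(s)^2}2.
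\]
Because $y(0)=0$ and $\omega s<\pi$,
\[
\int_0^s\big((y')^2-\omega^2y^2\big)\,dt=\int_0^s\big(y'-\omega\cot(\omega t)\,y\big)^2\,dt+\omega\cot(\omega s)\,y(s)^2.
\]
Here $\omega\cot(\omega s)=-\omega\cot(10\omega)\ge-1/10$, since $x\cot x\le1$ on $(0,\pi)$. Also $1/2-1/10\ge1/4+\omega^2$. Therefore $\|w'\|_*^2\ge(1/4+\omega^2)\|w_1\|_*^2$, and the triangle inequality concludes the proof.
\end{proof}

These lemmas give a lower bound that involves the width and holds in every dimension.

\begin{theorem}\label{thm:tradeoff}
Let $n\ge2$ and $0<p<1/2$, and let $F:\Sn\to\R^m$ have firing rate at most $p$. Put $\tau_n:=b_n\sqrt{(n-1)/(n-b_n^2)}$. For all $s>0$ and $r\in(0,1)$, with $\omega:=\pi/(s+10)$,
\[
\frac{\tau_n}{\beta(F)}\le\sqrt{(1+r)(1+p^r)}\left(\sqrt{\frac2{1+4\omega^2}}+\sqrt{\frac{mp\,e^{-s}}{n-1}}\right).
\]
\end{theorem}

\begin{proof}
Assume that $F$ is bi-Lipschitz, with constants $\cL$ and $\cU$. Let $V(\theta)$ be the measure of a cap of angular radius $\theta$, and define $\theta_p<\pi/2$ by $V(\theta_p)=p$. For $0<\theta\le\theta_p$,
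\[
\int_0^\theta\sin^{n-2}\phi\,d\phi\le\int_0^\theta\frac{\cos\phi}{\cos\theta}\,\sin^{n-2}\phi\,d\phi=\frac{\sin^{n-1}\theta}{(n-1)\cos\theta}.
\]
Since $\cos\theta_p=b_n/\sqrt n$, this gives
\begin{equation}\label{eq:cheeger}
\frac{V'(\theta)}{V(\theta)}\ge(n-1)\cot\theta_p=\tau_n\sqrt{n-1}=:\alpha.
\end{equation}

The symmetrization $|f_i|^*$ is a function of $\theta$ that vanishes for $\theta\ge\theta_p$. Write it as $w(t)$ in the variable $t:=\log(p/V(\theta))$. Under this change of variable, $\mu$ restricted to the cap becomes $pe^{-t}\,dt$, and $|dt/d\theta|\ge\alpha$ by \eqref{eq:cheeger}. The properties of symmetrization give
\[
w(0)=0,\qquad|w'|\le\cU/\alpha,\qquad p\|w\|_*^2=\int f_i^2,\qquad\alpha^2p\|w'\|_*^2\le\int|\nabla f_i|^2.
\]
By Lemma \ref{lem:hardy},
\[
\alpha\|f_i\|_{L^2}\le\frac{\|\nabla f_i\|_{L^2}}{\sqrt{1/4+\omega^2}}+\cU\sqrt{2pe^{-s}}.
\]
Taking the Euclidean norm over $i$ and using \eqref{eq:energy}, we obtain
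\[
\alpha\Big(\sum_i\int f_i^2\Big)^{1/2}\le\cU\left(\sqrt{\frac{n-1}{1/4+\omega^2}}+\sqrt{2mp\,e^{-s}}\right).
\]
Now apply Lemma \ref{lem:signed} and divide by $\cU\sqrt{2(n-1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:width}}
The symbols $o(\cdot)$ and $O(\cdot)$ refer to $p\to0$ with $\delta,\eta$ fixed. For each $p$, the dimension $n$ is taken large in terms of $p,\delta,\eta$. By Lemma \ref{lem:limit} and $\tau_n\to\tau$, we may then assume that each of $\beta_n(p)$, $\tau/\sqrt2$ and $\tau_n/\sqrt2$ equals $\sqrt\ell+o(1)$. The definition of $S$ says that
\begin{equation}\label{eq:S}
\frac{4\pi^2}{S^2}=\frac{2\delta}{\sqrt\ell}.
\end{equation}

\textbf{Step 1: proof of (a).} Suppose that $m<(n/p)e^{(1-\eta)S}$. Apply Theorem \ref{thm:tradeoff} with $s:=(1-\eta/2)S$ and $r:=(\log\ell)/\ell$. Then
\[
(1+r)(1+p^r)=1+o(\ell^{-1/2}),\qquad
\sqrt{\frac{mp\,e^{-s}}{n-1}}\le\sqrt2\,e^{-\eta S/4}=o(\ell^{-1/2}).
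\]
By \eqref{eq:S}, $4\omega^2=(2\delta+o(1))(1-\eta/2)^{-2}\ell^{-1/2}$. Therefore
\[
\beta(F)\ge\frac{\tau_n}{\sqrt2}\sqrt{1+4\omega^2}\,\big(1-o(\ell^{-1/2})\big)=\sqrt\ell+\frac\delta{(1-\eta/2)^2}+o(1).
\]
For small $p$ this exceeds $\beta_n(p)+\delta$, which proves (a).

\smallskip
\textbf{Step 2: proof of (b).} Put $h:=(1+\eta/2)S/\tau$, and take $\psi$ from Lemma \ref{lem:limit}(b),(c) with $\Lambda=\Lambda_h$. We have
\[
2\Lambda_h=\frac{\tau^2}2\Big(1+\frac{4\pi^2}{(1+\eta/2)^2S^2}\Big)+O(S).
\]
Since $S=O(\ell^{1/4})$, \eqref{eq:S} gives
\begin{equation}\label{eq:Lambda}
\sqrt{2\Lambda_h}=\sqrt\ell+\frac\delta{(1+\eta/2)^2}+o(1).
\end{equation}
The activation has slope $1$ beyond $\tau+h$, and $h=o(1)$. So the Gaussian tail estimates give
\[
D_\infty(\psi)\ge q_0:=\PP(g>\tau+h)=(1+o(1))\,p\,e^{-(1+\eta/2)S}.
\]
Also $D_\infty(\psi)\le\Lambda_hM_\infty(\psi)=O(\ell)\,M_\infty(\psi)$.

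Apply Theorem \ref{thm:bilip} to the translate $\psi_n$ with $\epsilon:=q_0\ell^{-7}$. Here $B^2+\log(1/\epsilon)=O(\ell)$. Hence \eqref{eq:conv} gives, for large $n$,
\[
\Delta=O(\ell^{-5/2})\,D_\infty(\psi)=O(\ell^{-3/2})\,M_\infty(\psi).
\]
On the event of that theorem, we conclude that
\[
\beta_{\R^n}(F_{\vA,\psi_n})\le\sqrt{2\Lambda_h}\,\big(1+O(\ell^{-3/2})\big).
\]
By \eqref{eq:Lambda}, this is less than $\beta_n(p)+\delta$ for small $p$. The width required by Theorem \ref{thm:bilip} is
\[
Cn\epsilon^{-1}\log(1/\epsilon)=O(\ell^8)\,\frac np\,e^{(1+\eta/2)S}\le\frac np\,e^{(1+\eta)S}
\]
for small $p$. Finally $\epsilon m/8\ge n$ for such $m$, which gives the stated probability. \qed

\end{document}
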